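# Neural Dueling Bandits with Random Arms: The Frontier Between Average and Weak Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a neural dueling bandit, a learner shows two of $K$ arms and observes a noisy preference between them. It is scored either on both arms (average regret) or on the better one (weak regret). However, existing analyses bound the second score by the first, and they do not establish whether preferences are harder to learn from than binary rewards. We address both issues when the arms are i.i.d. unit vectors in $\mathbb R^d$, the reward function has bounded neural tangent kernel norm, and the reward of a random arm has a bounded density. The minimax average regret is $\widetilde\Theta(T^{(3d-2)/(5d-2)})$, the minimax weak regret is $\widetilde\Theta(T^{(d-2)/(4d-2)})$, and no algorithm attains both. For $a\le1$, average regret $\widetilde O(T^a)$ and weak regret $\widetilde O(T^w)$ are attainable together in every dimension if and only if $a\ge3/5$ and $w\ge\max\{3(1-a)/2,(5-3a)/8\}$. Our lower bound also separates preference feedback from binary feedback by a power of $T$.

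## 1 Introduction

Contextual dueling bandits model systems that offer two options and learn from which one a user prefers. *Average regret* charges the system for both options, while *weak regret* charges it only for the better one. Verma et al. (2025) introduced the neural version of this problem, in which the reward is a non-linear function controlled by the neural tangent kernel (NTK). Their algorithms have average regret $\widetilde O(\widetilde d\sqrt T)$, where $\widetilde d$ is an effective dimension. They obtain the same bound for weak regret because it never exceeds average regret. They also prove a similar bound for binary feedback on a single arm, and suggest that preference feedback is the harder setting.

These results leave open whether the three problems really have different rates, and whether one algorithm can serve both notions of regret. We study these questions with independent random arms, as in the synthetic experiments of Verma et al. We also assume that the reward of a random arm has a bounded density. The known estimate $\widetilde d=\widetilde O(T^{1-1/d})$ for unit vectors (Kassraie & Krause, 2022) does not make their bounds sub-linear here.

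In this paper, we first determine the minimax average and weak regrets in each dimension, up to logarithmic factors. We then show that the two objectives conflict. Every algorithm with optimal average regret has worst-case weak regret of the same order, although a much smaller weak regret is possible. The pairs of exponents attainable in all dimensions form a frontier with two line segments and vertices

$$(\text{average},\text{weak})=\left(\tfrac35,\tfrac35\right),\quad\left(\tfrac79,\tfrac13\right),\quad\left(1,\tfrac14\right).$$

The lower bounds rest on a feature that single-arm feedback does not have. A duel between an arm and itself reveals nothing, and a duel between different arms costs at least half their reward gap. Only near-ties give cheap information, and near-ties are rare. To match the lower bounds, we give an algorithm that selects its first arm greedily and its second arm by an inverse-square rule on estimated ranks. Finally, we show that the minimax average regret is polynomially larger than the regret attainable with binary feedback on the same instances.

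## 2 Problem Setting

**Contextual dueling bandits with random arms.** Fix $d\ge3$ and $K\ge4$. In each of $T$ rounds, the learner sees $K$ context-arm feature vectors, which we call arms. They are drawn independently of each other and of the past from an unknown distribution $P$ on the unit sphere $\mathbb S\subset\mathbb R^d$. The learner selects two offered arms $x_{t,1}$ and $x_{t,2}$. As in Verma et al. (2025), they may coincide. We call a duel *proper* if they do not.

**Stochastic preference model.** The learner observes $y_t\sim\mathrm{Bernoulli}(\mu(f(x_{t,1})-f(x_{t,2})))$, where $\mu(u)=1/(1+e^{-u})$ and $f$ is unknown. Let $k$ be the NTK of a fully connected ReLU network of depth $L\ge3$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS).

**Assumption 1.** *The instance $(P,f)$ satisfies:*

- *$f\in\mathcal F=\{g:\|g\|_k\le B,\ \|g\|_\infty\le1\}$;*
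- *for $X\sim P$, the variable $f(X)$ has a density bounded by $M$.*

The first condition implies the norm and boundedness conditions of Verma et al., up to a constant factor in $B$. We take $M\ge M_0(d,L,B)$, a constant specified in Lemma 3. Positive constants $c,C$ may depend on $d,K,L,B,M$ and may change between occurrences. The notation $\widetilde O$ also hides powers of $\log T$. We write

$$q=2-\frac2d,\qquad a_\star=\frac{1+q}{3+q}=\frac{3d-2}{5d-2},\qquad\beta=\frac3{4+2q}=\frac{3d}{8d-4}.$$

Note that $1<q<2$ and $1/2<a_\star<3/5$. We use two published facts.

- **(F1)** The RKHS of $k$ is the Sobolev space $H^{d/2}(\mathbb S)$, with an equivalent norm (Bietti & Bach, 2021; Chen & Xu, 2021).
- **(F2)** For $0<h\le4$, a ball of this space, and hence $\mathcal F$, has a supremum-norm $h$-net of size at most $\exp(Ch^{-q})$ (Birman & Solomjak, 1967).

**Performance measure.** Let $x_t^\star$ be the best offered arm. The instantaneous average and weak regrets are

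$$r_t^{\rm a}=f(x_t^\star)-\tfrac12\big(f(x_{t,1})+f(x_{t,2})\big),\qquad r_t^{\rm w}=f(x_t^\star)-\max\{f(x_{t,1}),f(x_{t,2})\}.$$

For a given algorithm, $A_T$ and $W_T$ denote the suprema of $\mathbb E\sum_t r_t^{\rm a}$ and $\mathbb E\sum_t r_t^{\rm w}$ over instances satisfying Assumption 1. Thus $W_T\le A_T\le2T$. Algorithms may be randomized and may know $T$ and the parameters of the class.

## 3 Neural Dueling Bandits with Random Arms

### 3.1 Reward Function Estimation

The two regrets weigh estimation errors of different sizes differently, so we need an estimator that is accurate at all scales at once. For a pair $z=(x,x')$, write $\varphi_g(z)=g(x)-g(x')$. For a single arm $z=x$, write $\varphi_g(z)=g(x)$.

**Lemma 1.** *Let $f\in\mathcal F$ and $n\le T$, with $T\ge8$. Let $(z_i,y_i)_{i\le n}$ be i.i.d., where $z_i\sim\nu$ and $y_i\mid z_i\sim\mathrm{Bernoulli}(\mu(\varphi_f(z_i)))$. There is an estimator $\widehat g\in\mathcal F$, which does not use $\nu$, such that with probability at least $1-T^{-2}$,*

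$$\nu\big(|\varphi_{\widehat g}-\varphi_f|>h\big)\le\frac{\Gamma}{nh^{2+q}}\quad\text{for all }h>0,\qquad\text{where }\Gamma=C\log T.$$

The estimator returns a function whose residuals are small on each set in a finite family. It is defined in Appendix B.1.

### 3.2 A Rank-Based Algorithm

A function $g$ orders the arms, and we write $x\prec_gx'$ if $x$ comes below $x'$. Ties are broken by independent uniform tags, which we regard as part of the arms. The algorithm runs in epochs $m=0,1,\dots$, with lengths and resolutions

$$n_m=2^m\lceil C_0\log^2T\rceil,\qquad\eta_m=2^{-8}n_m^{-(1-a)/2},$$

where $C_0$ is a sufficiently large constant.

> **NDB-RANK** (tuning parameter $a\in[a_\star,1]$)
>
> Play arbitrarily in epoch $0$, and set $g_1=g_2=0$. In epoch $m\ge1$:
>
> 1. Let $\widehat U(x)$ be the fraction of arms offered in epoch $m-1$ that $g_m$ orders below $x$. Set $\widehat V=\widehat U^{K/2}$.
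> 2. In each round, list the offered arms as $z_1,\dots,z_K$ in decreasing $g_m$-order, and select $x_{t,1}=z_1$.
> 3. If $\widehat V(z_1)-\widehat V(z_2)\le2\eta_m$, select $x_{t,2}=z_2$.
> 4. Otherwise, draw $j$ uniformly from $\{2,\dots,K\}$. Select $x_{t,2}=z_j$ with probability $\eta_m^2/(\widehat V(z_1)-\widehat V(z_j))^2$, and $x_{t,2}=z_1$ with the remaining probability.
> 5. At the end of the epoch, apply Lemma 1 to its observations to obtain $g_{m+2}$.

The power $K/2$ compensates for the fact that low-ranked arms are seldom the two best on offer.

### 3.3 Regret Analysis

Our main result is the following set of lower bounds.

**Theorem 1.** *For all sufficiently large $T$, every algorithm satisfies:*

*(a) $A_T\ge cT^{a_\star}$;*

*(b) $W_T\ge cT\,(TA_T)^{-\beta}$;*

*(c) if $A_T\le cT^{d/(d+2)}$, then $W_T\ge cT\,(T/A_T^3)^{1/q}$.*

*These bounds hold even if $P$ is known to be uniform.*

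**Theorem 2 (NDB-RANK).** *For every $a\in[a_\star,1]$, NDB-RANK satisfies*

$$A_T=\widetilde O(T^a),\qquad W_T=\widetilde O\big(T^{1-\beta(1+a)}+T^{(1-a)(1+q)/2}\big).$$

**Corollary 1 (fixed dimension).** *The minimax average regret is $\widetilde\Theta(T^{(3d-2)/(5d-2)})$, and the minimax weak regret is $\widetilde\Theta(T^{(d-2)/(4d-2)})$. An algorithm attaining the first rate has $W_T=\widetilde\Omega(T^{(3d-2)/(5d-2)})$. An algorithm attaining the second has $A_T=\widetilde\Omega(T)$.*

*Proof.* For the upper bounds, take $a=a_\star$ and $a=1$, noting that $1-2\beta=(d-2)/(4d-2)$. The lower bounds are Theorem 1(a), and Theorem 1(b) with $A_T\le2T$. Theorem 1(c) gives the next claim, because $a_\star<d/(d+2)$ and $1+(1-3a_\star)/q=a_\star$. Rearranging Theorem 1(b) gives the last claim. ∎

**Corollary 2 (the frontier).** *Let $a\le1$. There is, for every $d\ge3$, an algorithm with $A_T=\widetilde O(T^a)$ and $W_T=\widetilde O(T^w)$ if and only if*

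$$a\ge\frac35\qquad\text{and}\qquad w\ge\max\left\{\frac{3(1-a)}2,\ \frac{5-3a}8\right\}.$$

*Proof.* Sufficiency follows from Theorem 2, since $a_\star<3/5$, $\beta>3/8$ and $q<2$. For necessity, Theorem 1 gives $a\ge a_\star$ and $w\ge1-\beta(1+a)$ for every $d$. It also gives $w\ge1+(1-3a)/q$ whenever $d/(d+2)>a$. Now let $d\to\infty$. When $a=1$, the first term of the maximum is redundant. ∎

### 3.4 Proof Sketch

#### 3.4.1 Sketch of Proof for Theorem 1

Low average regret limits the amount of useful data.

**Lemma 2.** *On every instance, the number $N$ of proper duels satisfies $\mathbb EN\le2K\sqrt{2MTA_T}$.*

*Proof.* A round offers two arms with reward gap at most $s$ with probability at most $K^2Ms$. A duel with a larger gap has average regret at least $s/2$. Hence $\mathbb EN\le K^2MsT+2A_T/s$. Optimize over $s$. ∎

We add bumps of height $h$ to a linear reward and hide them among more cells than these duels can test. The two segments of the frontier come from two ways of doing this. When half the cells contain bumps, the learner meets three-way near-ties, which no pair of arms can cover. When bumps are sparse and $h$ is a large multiple of $\sqrt{A_T/T}$, the learner meets two-way near-ties. It could cover them by showing both arms, but doing so throughout the domain would cost more than $A_T$. Appendix A gives the proof.

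#### 3.4.2 Sketch of Proof for Theorem 2

We track the weighted mass of pairs that an estimate orders incorrectly. If this mass is small, most estimated ranks are accurate. Two arms with similar rewards are then compared with many of the same opponents. By Lemma 1, the next estimate can seldom order them incorrectly. This gives a contracting recursion, from which both regret bounds follow. Appendix B gives the proof.

## 4 Further Implications

### 4.1 Neural Contextual Bandits with Binary Feedback

With binary feedback, the learner selects one arm $x_t$ and observes a $\mathrm{Bernoulli}(\mu(f(x_t)))$ variable. We measure regret by $\sum_t(f(x_t^\star)-f(x_t))$, which is within constant factors of the definition of Verma et al. The following comparison bound is proved in Appendix C.

**Proposition 1.** *Under Assumption 1, expected regret $\widetilde O(\sqrt T)$ is attainable with binary feedback.*

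Since $a_\star\ge7/13$, Theorem 1(a) shows that preference feedback is polynomially harder in every dimension $d\ge3$, when duels are scored by average regret. Rewards are bounded by one, so saturation of the link function plays no role in this separation.

### 4.2 Collecting Human Feedback

Verma et al. propose using dueling bandit algorithms to select pairs of language model responses for annotation. Lemma 2 limits this use under our assumptions. An algorithm with average regret $\widetilde O(T^{3/5})$ shows two different responses in only $\widetilde O(T^{4/5})$ rounds in expectation. All other rounds yield no usable label.

## 5 Related Work

**Finite-Armed Dueling Bandits.** For fixed gaps, weak regret can remain bounded, while regret charged to both arms grows logarithmically (Chen & Frazier, 2017; Saad et al., 2024; Wang & Ding, 2026). In our setting both regrets grow polynomially, and their exponents must be traded against each other.

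**Contextual and Non-Linear Dueling Bandits.** The closest work is Verma et al. (2025), from which we take the model and the greedy first arm. Bae & Lee (2026) improve the dependence on the link function while retaining the factor $\widetilde d\sqrt T$. The reduction of Saha & Krishnamurthy (2022), combined with the regression rate of Rakhlin & Sridharan (2014), gives average regret $\widetilde O(T^{(3d-2)/(4d-2)})$ without distributional assumptions. This exponent tends to $3/4$, compared with $3/5$ under our assumptions.

For linear rewards, lower bounds of order $\sqrt T$ hold for both regrets (Saha, 2021; Bengs et al., 2022). Sekhari et al. (2023) trade regret against the number of preference queries. On a fixed arm set, Kayal et al. (2025) and Ben Yahmed et al. (2026) obtain preference-based guarantees that match those for numerical rewards. Section 4.1 shows that preference and single-arm feedback can have different rates when arms are random.

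**Techniques.** Bump constructions are standard in nonparametric bandit lower bounds (Rigollet & Zeevi, 2010; Scarlett et al., 2017). Clémençon et al. (2008) use a bounded score density to obtain fast ranking rates. Our estimator adapts the minimum-distance method of Yatracos (1985). Lemma 5 is a weighted analogue of the inequality between rank displacements and inversions of Diaconis & Graham (1977). The sampling rule is inspired by inverse-gap weighting (Abe & Long, 1999; Simchi-Levi & Xu, 2022).

## 6 Conclusion

We determined how far the guarantees for neural dueling bandits can be improved with random arms and a bounded reward density. The results give both minimax exponents in each dimension, and the entire frontier of exponents attainable in all dimensions.

Some limitations remain. In a fixed dimension, our bounds on the trade-off match at $a=a_\star$ and for $a\ge(q^2+q+1)/(q^2+3q-1)$. Between these values, their exponents differ by $O(1/d)$. Our estimator searches over $\mathcal F$ and is not computationally efficient. Attaining the frontier by training a finite network, and determining the dependence on $K$, are left open.

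## Appendix A: Theoretical Analysis for the Lower Bounds

### A.1 The Instances

Let $P$ be uniform. The first coordinate $X^{(1)}$ has density proportional to $(1-u^2)^{(d-3)/2}$ on $[-1,1]$. It is independent of the sign of the last coordinate, which defines the upper and lower hemispheres. Set $f_0(x)=\alpha x^{(1)}$, where $\alpha\in(0,1/2]$ is small enough that $\|f_0\|_k\le B/2$.

Use the first $d-1$ coordinates as a chart on the upper hemisphere. Let $Q=[0,r_0]^{d-1}$ in this chart, with $r_0=1/(2\sqrt d)$. The density of $P$ on $Q$ lies between two positive constants. For an integer $G\ge2$, divide $Q$ into $J=G^{d-1}$ cubic cells of side $r=r_0/G$. Then

$$r/J=r_0J^{-2/q}.\tag{1}$$

The *core* of a cell is the concentric cube of side $r/2$. By translating and rescaling a fixed smooth function, choose $\psi_i:\mathbb S\to[0,1]$ that is supported in the interior of cell $i$ and equals one on its core. For $h>0$ and a set $S$ of cells, define

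$$f_S=f_0+h\sum_{i\in S}\psi_i.$$

**Lemma 3.** *There are constants $c_0\in(0,\alpha/2]$ and $M_0\ge1$, depending only on $d,L,B$, with the following property. If $h\le c_0r$ and $h^2|S|\le c_0r$, then $f_S\in\mathcal F$ and $f_S(X)$ has density at most $M_0$.*

*Proof.* Let $\Psi=\sum_{i\in S}\psi_i$. The supports are disjoint, so $\|\Psi\|_{L^2}^2\le C|S|r^{d-1}$ and $\|\Psi\|_{H^d}^2\le C|S|r^{-d-1}$. By (F1) and interpolation,

$$\|\Psi\|_k^2\le C\|\Psi\|_{L^2}\|\Psi\|_{H^d}\le C|S|/r.$$

For small $c_0$, this gives $\|f_S\|_k\le B$. Also $|f_S|\le\alpha+h\le1$.

On $Q$, the derivative of $f_S$ in the first chart coordinate is at least $\alpha-Ch/r\ge\alpha/2$. Conditioning on the other chart coordinates shows that $Q$ contributes at most $C/\alpha$ to the density of $f_S(X)$. Outside $Q$, we have $f_S=f_0$, and $f_0(X)$ has density at most $C/\alpha$. ∎

### A.2 Two-Way and Three-Way Near-Ties

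**Lemma 4.** *There are constants $c_1,c_2>0$ such that the following holds. Let $D$ be an integer with $1\le D\le J/2$, and suppose that*

$$h\le c_0r,\qquad h^2D\le c_0r,\qquad h^2\sqrt{TA_T}\le c_1J.\tag{2}$$

*Then:*

*(i) either $A_T\ge c_2Th^2$ or $W_T\ge c_2Th^2D/J$;*

*(ii) $W_T\ge c_2Th^3D/J$.*

*Proof.* Write $\mathbb P_S$ and $\mathbb E_S$ for the law and expectation of the interaction under $f_S$. Call two distinct cells *aligned* if they have the same range of first coordinates. There are $n_{\rm al}=J(J/G-1)\ge cJ^2r$ ordered aligned pairs.

Let $\mathrm{Av}$ denote the average over three independent uniform choices: a set $S$ of $D-1$ cells, an ordered aligned pair $(i,j)$, and a round $t$. Each of $i$ and $j$ is a uniform cell, and

$$\mathrm{Av}[\mathbf 1_{i,j\notin S}]=\frac{(J-D+1)(J-D)}{J(J-1)}\ge\frac14.$$

Since $\binom JD\le\frac JD\binom J{D-1}$, every nonnegative function $\phi$ satisfies

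$$\mathrm{Av}\big[\mathbf 1_{i\notin S}\,\phi(S\cup i,i)\big]\le\frac1D\max_{|S'|=D}\sum_{i\in S'}\phi(S',i).\tag{3}$$

*Information.* Let $N_i$ count the proper duels with an arm in cell $i$. Adding bump $i$ changes only the logits of these duels, and changes each by at most $h$. The Kullback–Leibler divergence between $\mathrm{Bernoulli}(\mu(u))$ and $\mathrm{Bernoulli}(\mu(u'))$ is at most $(u-u')^2/8$. The chain rule and Pinsker's inequality therefore give

$$\delta(S,i)^2\le h^2\,\mathbb E_SN_i/16,\qquad\text{where }\delta(S,i)=\mathrm{TV}(\mathbb P_S,\mathbb P_{S\cup i}).$$

We have $\sum_iN_i\le2N$. By Lemma 2 and (2), $\mathrm{Av}[\delta(S,i)^2]\le Cc_1$. Choose $c_1$ so that $\mathrm{Av}[\delta(S,i)]\le1/16$.

*Proof of (i).* Write $X_1,\dots,X_K$ for the offered arms. Let $E_i$ be the event that:

- $X_1$ is in the core of cell $i$;
- $X_2$ is in the lower hemisphere, with $f_0(X_2)-f_0(X_1)\in[h/3,2h/3]$;
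- all other arms have a negative first coordinate.

These events are disjoint, and each has probability at least $ch/J$. On $E_i$, if bump $i$ is absent, a duel containing $X_1$ has average regret at least $h/6$. If it is present, a duel omitting $X_1$ has weak regret at least $h/3$.

Let $\pi_{t,i}$ be the probability that the duel in round $t$ contains $X_1$, given the history and $E_i$. This is the same function of the history under every instance, and $E_i$ is independent of the history. Summing the regrets over rounds and cells, and using (3) for the second inequality, gives

$$\mathrm{Av}\big[\mathbf 1_{i\notin S}\,\mathbb E_S\pi_{t,i}\big]\le\frac{CA_T}{Th^2},\qquad\mathrm{Av}\big[\mathbf 1_{i\notin S}\,\mathbb E_{S\cup i}(1-\pi_{t,i})\big]\le\frac{CJW_T}{DTh^2}.$$

On the other hand, $\mathbb E_S\pi_{t,i}+\mathbb E_{S\cup i}(1-\pi_{t,i})\ge1-\delta(S,i)$. The two left sides thus sum to at least $1/4-1/16$, which proves (i).

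*Proof of (ii).* For aligned $i,j$, let $E_{ij}$ be the event that:

- $X_1$ and $X_2$ are in the cores of $i$ and $j$, respectively, with $|f_0(X_1)-f_0(X_2)|\le h/6$;
- $X_3$ is in the lower hemisphere, with $f_0(X_3)-f_0(X_1)\in[h/3,2h/3]$;
- all other arms have a negative first coordinate.

These events are disjoint. Since $h\le c_0r$, each has probability at least $cJ^{-2}(h/r)h\ge ch^2/n_{\rm al}$.

Suppose that $i,j\notin S$ and $E_{ij}$ occurs. The best arm is $X_1$ under $f_{S\cup i}$, $X_2$ under $f_{S\cup j}$, and $X_3$ under $f_S$. In each case it wins by at least $h/6$.

Let $o_l$ be the probability of omitting $X_l$ in round $t$, given the history and $E_{ij}$. A duel contains at most two arms, so $o_1+o_2+o_3\ge1$. Hence

$$\mathrm{Av}\Big[\mathbf 1_{i,j\notin S}\big(\mathbb E_{S\cup i}\,o_1+\mathbb E_{S\cup j}\,o_2+\mathbb E_S\,o_3\big)\Big]\ge\frac14-\frac2{16}.$$

To bound the first term, fix $S'$ of size $D$. Summing the weak regret over the events $E_{ij}$ gives

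$$W_T\ge\frac{cTh^3}J\sum_{i\in S'}\phi(S',i),$$

where $\phi(S',i)$ is the average of $\mathbf 1_{j\notin S'}\mathbb E_{S'}o_1$ over rounds and over cells $j$ aligned with $i$. By (3), the first term is at most $CJW_T/(DTh^3)$. Exchanging $i$ and $j$ gives the same bound for the second term. Summing the weak regret under $f_S$ bounds the third by $CW_T/(Th^3)$. This proves (ii). ∎

### A.3 Proof of Theorem 1

**Dense bumps.** For small $h$, take the largest $G$ with $h^2J\le c_0r$, and set $D=\lfloor J/2\rfloor$. By (1), $J\asymp h^{-q}$ and $r\asymp h^{2/d}$. Since $d\ge3$, we have $h\le c_0r$ for small $h$.

Let $\bar A=\max\{A_T,1\}$. For large $T$, all conditions in (2) then hold with

$$h=c\,(T\bar A)^{-1/(4+2q)}.$$

Because $W_T\le A_T$, either alternative in Lemma 4(i) gives $\bar A\ge cT(T\bar A)^{-1/(2+q)}$. This rearranges to $\bar A\ge cT^{a_\star}$. In particular $\bar A=A_T$ for large $T$, which proves (a). Lemma 4(ii) gives $W_T\ge cTh^3$, which is (b).

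**Sparse bumps.** Set $h^2=2A_T/(c_2T)$, which excludes the first alternative in Lemma 4(i). Take the smallest $G$ satisfying the third condition in (2). Then $J\asymp(A_T^3/T)^{1/2}$, and this quantity tends to infinity by (a). Moreover,

$$(h/r)^{d-1}\asymp h^{d-1}J\asymp\big(A_T^{d+2}/T^d\big)^{1/2}.$$

Under the hypothesis of (c), with a small enough constant, we therefore have $h\le c_0r$. Thus $D=\lfloor\min\{J/2,c_0r/h^2\}\rfloor$ is at least one, and (2) holds. Lemma 4(i) and (1) give

$$W_T\ge c\min\{Th^2,Tr/J\}\ge c\min\big\{A_T,\ T(T/A_T^3)^{1/q}\big\}.$$

By (a), the second entry of the minimum is at most $CA_T$. This proves (c). ∎

## Appendix B: Theoretical Analysis for NDB-RANK

### B.1 Proof of Lemma 1

For each power of two $h\in[1/(2n),4]$, use (F2) to fix a supremum-norm $h/8$-net of $\{\varphi_g:g\in\mathcal F\}$. Let $\mathcal E_h$ consist of the sets $\{\phi-\phi'>h/2\}$, where $\phi,\phi'$ belong to this net. Put

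$$\ell_h=\log(3T^3|\mathcal E_h|)\le Ch^{-q}\log T,\qquad n_E=|\{i:z_i\in E\}|.$$

Say that $g$ *passes* if, for all these $h$ and all $E\in\mathcal E_h$,

$$\Big|\sum_{i:z_i\in E}\big(y_i-\mu(\varphi_g(z_i))\big)\Big|\le2\sqrt{n_E\ell_h}.\tag{4}$$

Let $\widehat g$ be the first passing member of a fixed countable subset of $\mathcal F$ that is dense in supremum norm. If none passes, set $\widehat g=0$.

Apply Hoeffding's inequality conditionally on the $z_i$, and the multiplicative Chernoff bound to $n_E$. By a union bound, with probability at least $1-T^{-2}$, the following hold for every $h$ and $E$:

- $f$ satisfies (4) with half the right side;
- $n\nu(E)\le2n_E+8\ell_h$.

On this event, every function close enough to $f$ passes, so $\widehat g$ passes.

Let $g\in\mathcal F$ be any passing function. Choose net approximations $\phi$ of $\varphi_g$ and $\phi'$ of $\varphi_f$. The set $E=\{\phi-\phi'>h/2\}$ contains $\{\varphi_g-\varphi_f>h\}$, and $\varphi_g-\varphi_f>h/4$ on $E$. All logits lie in $[-2,2]$, so

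$$\dot\mu(2)\,n_Eh/4\le3\sqrt{n_E\ell_h}.$$

Hence $n_E\le C\ell_h/h^2$ and $\nu(E)\le C\ell_h/(nh^2)$. The opposite sign is symmetric. For other $h\in[1/n,4]$, round down to a power of two. The claim is trivial for the remaining $h$. ∎

### B.2 Ranks and the Sampling Density

Define

$$U_g(x)=P(X\prec_gx),\qquad V_g=U_g^{K/2},\qquad U=U_f,\qquad V=V_f,$$

and put $\gamma=1-2/K$ and $M'=KM/2$. We ignore null sets throughout. For every $g$, the variable $U_g(X)$ is uniform, so $V_g(X)$ has density $(2/K)v^{-\gamma}$ on $[0,1]$. Consequently, for $b,\lambda>0$,

$$\tfrac2K\lambda b^{-\gamma}\le P(b-\lambda\le V_g\le b)\le\lambda b^{-\gamma}.\tag{5}$$

Only the lower bound requires $[b-\lambda,b]\subseteq[0,1]$. Assumption 1 and $K\ge4$ also give

$$|V(x)-V(x')|\le M'|f(x)-f(x')|,\qquad U^{K-2}\le U^{K-3}\le V^\gamma.\tag{6}$$

The arms offered in epoch $m-1$ are independent of $g_m$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

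$$\|\widehat V-V_{g_m}\|_\infty\le\eta_m/2\tag{7}$$

fails with probability at most $2\exp(-cn_m^a)$. This is at most $T^{-2}$, since $a>1/2$ and $C_0$ is large. Given the past, the observations within an epoch are i.i.d., so Lemma 1 applies.

Failures of (7) or Lemma 1 contribute $O(1)$ to the expected regret. We analyze each epoch conditionally on a past with no such failure, and write $g,n,\eta$ for $g_m,n_m,\eta_m$.

Let $p(x,x')$ be the sub-probability density of the selected pair on proper duels, with respect to $P\otimes P$. It vanishes unless $\tau=V_g(x)-V_g(x')>0$. We claim that

$$p(x,x')\le CV_g(x)^{2\gamma}\min\{1,\eta^2/\tau^2\},\tag{8}$$

$$p(x,x')\ge cV_g(x)^{2\gamma}\eta^2/\tau^2\quad\text{if }\tau\ge8\eta.\tag{9}$$

For (8), the other $K-2$ arms lie below $x$ with probability $V_g(x)^{2\gamma}$. If $\tau>3\eta$, then (7) shows that only Step 4 can select $x'$, and it does so with probability at most $9\eta^2/(4\tau^2)$.

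For (9), the other arms all have $V_g\le V_g(x)/2$ with probability $(V_g(x)/2)^{2\gamma}$. In that case, $x$ leads every arm by at least $3\eta$ in $\widehat V$, so Step 4 is used. It selects $x'$ with probability at least $\eta^2/((K-1)(\tau+\eta)^2)$.

### B.3 Bounding Inversions

Call $(x,x')$ an *inversion* of $g$ if $f(x)>f(x')$ and $x\prec_gx'$. Its *gap* is $f(x)-f(x')$, and its *weight* is $V(x)^\gamma$. For independent $X,X'\sim P$, define

$$I_g(h)=\mathbb E\big[V(X)^\gamma\,\mathbf 1\{f(X)-f(X')>h,\ X\prec_gX'\}\big].$$

This is at most one, and it vanishes for $h\ge2$.

**Lemma 5.** *For every $s>0$,*

$$P(|V_g-V|>s)\le\frac{4K}s\,I_g\Big(\frac s{2M'}\Big).$$

*Proof.* Suppose that $V_g(x)>V(x)+s$, and put $b=V(x)+s$. The variables $V$ and $V_g$ have the same law. By (5), the arms $z$ with $V_g(z)<b$ and $V(z)>b-s/2$ therefore have mass at least

$$P(V_g<b)-P(V\le b-s/2)\ge sb^{-\gamma}/K.$$

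Each such $(z,x)$ is an inversion of weight at least $(b/2)^\gamma$.

Suppose instead that $V_g(x)<V(x)-s$, and put $b=V(x)-s/2$. The arms $z$ with $V(z)<b$ and $V_g(z)>b-s/2$ likewise have mass at least $sb^{-\gamma}/K$. Each such $(x,z)$ is an inversion of weight at least $b^\gamma$.

In both cases, the gaps exceed $s/(2M')$ by (6), and the weighted mass is at least $s/(2K)$. Integrating over $x$ counts each inversion at most twice. ∎

**Lemma 6.** *Let $g'=g_{m+2}$ satisfy the conclusion of Lemma 1. For $h>0$ and $s\ge\max\{2M'h,64\eta\}$,*

$$I_{g'}(h)-I_{g'}(2h)\le\frac{Ch}s\,I_g\Big(\frac s{2M'}\Big)+\frac{C\Gamma s}{n\eta^2h^{1+q}}.$$

*Proof.* Put $e=g'-f$. An inversion $(x,x')$ of $g'$ with gap in $(h,2h]$ satisfies

$$e(x')-e(x)>h,\qquad|V(x)-V(x')|\le s.$$

Call an arm *misplaced* if $|V_g-V|>s$. By the density bound, the inversions under consideration that have a misplaced member contribute at most $2Mh\,P(|V_g-V|>s)$. Lemma 5 bounds this by the first term in the claim. Every remaining inversion satisfies $|V_g(x)-V_g(x')|\le3s$.

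Set $\lambda=\min\{1,6s\}$, so that $\lambda\ge256\eta$. Take as *windows* the intervals $[j\lambda/2,j\lambda/2+\lambda]\subseteq[0,1]$ with integer $j$, together with $[1-\lambda,1]$. Any two points of $[0,1]$ within distance $3s$ share a window. Every point belongs to at most four windows.

For a window $\omega=[b_\omega-\lambda,b_\omega]$, call the arms with $V_g\in[b_\omega-\lambda/2,b_\omega]$ its *anchors*. Let $e_\omega$ be a median of $e(X)$ given that $X$ is an anchor, and define

$$Z_\omega=\{x:V_g(x)\in\omega,\ |e(x)-e_\omega|>h/2\}.$$

Each remaining inversion lies in some window $\omega$ and has a member in $Z_\omega$. Its weight is at most $\min\{1,b_\omega+s\}^\gamma\le2b_\omega^\gamma$. These inversions therefore contribute at most

$$4Mh\sum_\omega b_\omega^\gamma P(Z_\omega).\tag{10}$$

Fix $x\in Z_\omega$. At least half of the anchor mass consists of arms $z$ with $|e(x)-e(z)|>h/2$. The density of $V_g$ varies by a factor of at most two on the anchor interval. Hence the anchors within $8\eta$ of $x$ in $V_g$ form a fraction at most $64\eta/\lambda\le1/4$.

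After discarding these, (5) leaves mass at least $c\lambda b_\omega^{-\gamma}$ of anchors with $|e(x)-e(z)|>h/2$. For each of them, (9) gives $p(x,z)+p(z,x)\ge cb_\omega^{2\gamma}\eta^2/\lambda^2$. Integrating and using the bounded overlap of the windows, we obtain

$$\frac{c\eta^2}\lambda\sum_\omega b_\omega^\gamma P(Z_\omega)\le\iint p(x,z)\,\mathbf 1\{|e(x)-e(z)|>h/2\}\,dP\,dP\le\frac{C\Gamma}{nh^{2+q}}.$$

The last inequality is Lemma 1. Substituting into (10) and using $\lambda\le6s$ finishes the proof. ∎

**Lemma 7.** *There is $\Lambda=O(\log^2T)$ such that, for every $m\ge1$ and $h>0$,*

$$I_{g_m}(h)\le\Lambda\Phi_m(h),\qquad\text{where }\Phi_m(h)=\frac{h+\eta_m}{n_m\eta_m^2h^{1+q}}.$$

*Proof.* For $h<2$, we have $\Phi_m(h)\ge1/(4n_m)$. The claim therefore holds for $m=1,2$ if $\Lambda\ge4n_2$.

Suppose that it holds for $m$. Apply Lemma 6 with $s=\rho(h+\eta_m)$, where $\rho\ge\max\{2M',64\}$. Since $s/(2M')\ge\eta_m$, the hypothesis gives $I_{g_m}(s/(2M'))\le C\Lambda s^{-q}/(n_m\eta_m^2)$. Thus

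$$I_{g_{m+2}}(h)-I_{g_{m+2}}(2h)\le C\big(\Lambda\rho^{-1-q}+\Gamma\rho\big)\Phi_m(h).$$

Sum this inequality at $h,2h,4h,\dots$. Since $\Phi_m(2h)\le\Phi_m(h)/2$ and $\Phi_m\le4\Phi_{m+2}$,

$$I_{g_{m+2}}(h)\le C'\big(\Lambda\rho^{-1-q}+\Gamma\rho\big)\Phi_{m+2}(h),$$

where $C'$ does not depend on $\rho$ or $\Lambda$. Choose the constant $\rho$ so that $C'\rho^{-1-q}\le1/2$. Then $\Lambda=\max\{4n_2,2C'\Gamma\rho\}$ closes the induction. ∎

### B.4 Proof of Theorem 2

Put $\epsilon=1/(n\eta^{1+q})$. The condition $a\ge a_\star$ gives $\epsilon\le C\eta^2$. Write $\Delta=f(X)-f(X')$, and let $\mathrm{Inv}$ be the event that $(X,X')$ is an inversion of $g$. Since $q>1$, Lemma 7 yields

$$\mathbb E\big[V(X)^\gamma\Delta\,\mathbf 1\{\mathrm{Inv},\Delta>\eta\}\big]=\eta I_g(\eta)+\int_\eta^2I_g(h)\,dh\le C\Lambda\epsilon.\tag{11}$$

Gaps of at most $\eta$ contribute at most $M\eta^2$, so

$$\mathbb E\big[V(X)^\gamma\Delta\,\mathbf 1_{\mathrm{Inv}}\big]\le C\Lambda\eta^2.\tag{12}$$

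**Regret of the first arm.** If $z_1\ne x_t^\star$, then $(x_t^\star,z_1)$ is an inversion, and the other $K-2$ arms have smaller rewards than $x_t^\star$. A union bound over the positions of the two arms, followed by (6) and (12), gives

$$\mathbb E[f(x_t^\star)-f(z_1)]\le K^2\,\mathbb E\big[U(X)^{K-2}\Delta\,\mathbf 1_{\mathrm{Inv}}\big]\le C\Lambda\eta^2.\tag{13}$$

**Regret of the second arm.** We use the identity

$$\mathbb E\big(f(z_1)-f(x_{t,2})\big)_+=\int_{-1}^1\Pr\big(f(x_{t,2})\le\zeta<f(z_1)\big)\,d\zeta.\tag{14}$$

Let $s$ range over $\eta,2\eta,4\eta,\dots$, ending at the first value that is at least one. By (8),

$$p(x,x')\le C\sum_s(\eta/s)^2V_g(x)^{2\gamma}\,\mathbf 1\{0<\tau\le s\}.$$

By (5), the arms within $s$ of a level $v$ in $V_g$ have mass at most $2s(v+s)^{-\gamma}$. Integrating the last display once and twice, respectively, gives

$$\int\big(p(x,z)+p(z,x)\big)\,dP(z)\le C\sum_s\frac{\eta^2}s(V_g(x)+s)^\gamma\le C\eta(V_g(x)+\eta)^\gamma,\tag{15}$$

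$$\Pr\big(V_g(x_{t,2})\le v<V_g(z_1)\big)\le C\sum_s\eta^2\le C\eta^2\log(1/\eta).\tag{16}$$

Fix $\zeta$, and put $v=P(f\le\zeta)^{K/2}$. Then $f(x)>\zeta$ exactly when $V(x)>v$. Define

$$R(\zeta)=\mathbb E\big[V(X)^\gamma\,\mathbf 1\{\mathrm{Inv},\ f(X')\le\zeta<f(X)\}\big].$$

By (12), $\int R(\zeta)\,d\zeta\le C\Lambda\eta^2$.

The sets $Y_-=\{V_g\le v<V\}$ and $Y_+=\{V\le v<V_g\}$ have the same mass $\xi\le v^{1-\gamma}$. Every pair in $Y_-\times Y_+$ is counted by $R(\zeta)$, so $R(\zeta)\ge v^\gamma\xi^2$. Using this when $v\ge\eta$, and $\xi\le v^{1-\gamma}$ when $v<\eta$, we get

$$(v+\eta)^\gamma\xi\le2\big(\sqrt{R(\zeta)}+\eta\big).\tag{17}$$

A duel counted in the integrand of (14) is either counted in (16) or contains an arm of $Y_-\cup Y_+$. By (15) and (17), those arms of $Y_-\cup Y_+$ with $V_g\le2(v+\eta)$ contribute at most

$$C\eta(v+\eta)^\gamma\xi\le C\big(\eta^2+R(\zeta)\big).$$

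Any other arm $x'$ of this union lies in $Y_+$ and has $b=V_g(x')>2(v+\eta)$. As in Lemma 5, the arms $x$ with $V_g(x)<b$ and $V(x)>b/2$ have mass at least $b^{1-\gamma}/K$. Each pair $(x,x')$ is counted by $R(\zeta)$ with weight at least $(b/2)^\gamma$. Their weighted mass is thus at least $b/(2K)\ge\eta/K$. It follows that these arms $x'$ have total mass at most $KR(\zeta)/\eta$. By (15), they contribute at most $CR(\zeta)$.

The integrand of (14) is therefore at most $C(\eta^2\log(1/\eta)+R(\zeta))$. Together with (13), this gives $\mathbb Er_t^{\rm a}=\widetilde O(\eta^2)$. The average regret of the epoch is $\widetilde O(n\eta^2)=\widetilde O(n^a)$.

**Weak regret.** We have $r_t^{\rm w}\le f(x_t^\star)-f(z_1)$, and $r_t^{\rm w}=0$ if $x_t^\star$ is selected. The following cases cover all rounds with positive weak regret.

*Case 1: $f(x_t^\star)-f(z_1)>\eta$.* The argument for (13), with (11) in place of (12), bounds the contribution by $C\Lambda\epsilon$.

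*Case 2: this gap is at most $\eta$, and $x_t^\star=z_2$ is not selected.* Step 3 and (7) imply $V_g(z_1)-V_g(z_2)>\eta$, whereas $V(z_1)\le V(z_2)$. One of these arms therefore has $|V_g-V|>\eta/2$, and the other has a reward within $\eta$ of it. By Lemmas 5 and 7, the contribution is at most

$$C\eta^2P(|V_g-V|>\eta/2)\le C\eta\,I_g\big(\eta/(4M')\big)\le C\Lambda\epsilon.$$

*Case 3: $x_t^\star\notin\{z_1,z_2\}$.* The best arm and the worse of $z_1,z_2$ form an inversion whose gap $\Delta$ is at least $r_t^{\rm w}$. The better of $z_1,z_2$ has a reward between those of this pair. An independent arm falls in that range with probability at most $M\Delta$. The remaining $K-3$ arms lie below the best arm. By a union bound over positions and (6), the contribution is at most

$$C\,\mathbb E\big[V(X)^\gamma\Delta^2\,\mathbf 1_{\mathrm{Inv}}\big]\le C\Big(h_0^3+h_0^2I_g(h_0)+\int_{h_0}^\infty hI_g(h)\,dh\Big)$$

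for any $h_0>0$. Take $h_0=(n\eta)^{-1/(2+q)}$. Lemma 7 gives

$$I_g(h)\le\Lambda\Big(\frac{h^{-q}}{n\eta^2}+\frac{h^{-1-q}}{n\eta}\Big)\mathbf 1\{h<2\}.$$

Since $1<q<2$, the contribution is at most $C\Lambda(1/(n\eta^2)+h_0^3)\le C\Lambda(\epsilon+h_0^3)$.

The weak regret of the epoch is thus

$$\widetilde O(n\epsilon+nh_0^3)=\widetilde O\big(n^{(1-a)(1+q)/2}+n^{1-\beta(1+a)}\big).$$

Both exponents are nonnegative. There are $O(\log T)$ epochs, and epoch $0$ costs $O(\log^2T)$. Summing over epochs proves both bounds of Theorem 2. ∎

## Appendix C: Theoretical Analysis for Binary Feedback

We prove Proposition 1. Use epochs of length $n_m=2^m\lceil\sqrt T\rceil$. In epoch $0$, select a uniformly random offered arm. In epoch $m\ge1$, act greedily with respect to a function $g_m$ that passes the tests (4) on both epoch $0$ and epoch $m-1$, chosen as in Appendix B.1. The proof of Lemma 1 applies to every passing function. It also shows that $g_m$ exists outside failure events that contribute $O(1)$ regret. Epochs $0$ and $1$ cost $O(\sqrt T)$.

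For $m\ge2$, put $g=g_{m-1}$, $e=g_m-f$ and $n=n_{m-1}$. The arm selected in epoch $m-1$ has density $KU_g^{K-1}$. Since $q<2$, Lemma 1 gives, for all $h>0$,

$$P(|g-f|>h)+P(|e|>h)\le\frac{C\Gamma}{h^4\sqrt T},\qquad\mathbb E\big[U_g^{K-1}\mathbf 1\{|e|>h\}\big]\le\frac{C\Gamma}{h^4n}.\tag{18}$$

We claim that, for $0<u<1$,

$$P(u<U\le2u,\ U_g<U/8)\le4P\big(|g-f|>u/(4M)\big).\tag{19}$$

This is immediate if the right side is at least $u$. Otherwise, call an arm *accurate* if $|g-f|\le u/(4M)$ there. An accurate arm with $u<U\le2u$ has a larger $g$-value than every accurate arm with $U\le u/2$, because their rewards differ by more than $u/(2M)$. It therefore has $U_g\ge u/4\ge U/8$. This proves (19).

If the greedy arm in epoch $m$ has regret in $(h,2h]$, then either it or the best arm has $|e|>h/2$. By the density bound, these rounds contribute at most

$$Ch^2\,\mathbb E\big[\min\{1,U+2Mh\}^{K-2}\,\mathbf 1\{|e|>h/2\}\big]$$

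to the expected instantaneous regret. We split the expectation into three parts.

1. Where $U\le h$, the weight is at most $Ch^2$. By (18), the contribution is at most $C\Gamma/\sqrt T$.
2. Where $U>h$ and $U_g<U/8$, the weight is at most $CU^2$. Applying (18) and (19) at $u=h,2h,\dots$ bounds the contribution by $C\Gamma T^{-1/2}\sum_uh^2/u^2\le C\Gamma/\sqrt T$.
3. Elsewhere, the weight is at most $CU_g^{K-2}$. Since $2K-4\ge K-1$, the Cauchy–Schwarz inequality and (18) bound the contribution by $C\sqrt{\Gamma/n}$.

Rounds with regret at most $1/T$ cost at most one in total. Summing over the $O(\log T)$ remaining dyadic scales and over all rounds gives $\widetilde O(\sqrt T)$. ∎
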